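# Adversarial Prediction for Every Confusion-Matrix Metric: An Approximation Scheme with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial prediction trains a classifier for a non-decomposable metric by solving a game over all $2^n$ labelings of $n$ samples. The AP-Perf method of Fathony and Kolter reduces this game to a polynomial-size linear program when the metric is affine in the number of true positives. We remove the restriction on the metric. For every bounded function of the binary confusion matrix, a randomized algorithm finds the value of the game and strategies for both players within error $\varepsilon$ in time $n^{O(1/\sqrt\varepsilon)}$. Constraints on other such metrics are satisfied exactly. We also prove that the exponent $1/\sqrt\varepsilon$ is optimal under the Gap Exponential Time Hypothesis, and that computing the exact value is NP-hard already for metrics that are quadratic in the number of true positives.

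## 1 INTRODUCTION

Classifiers are often judged by metrics that cannot be written as a sum over samples. Image segmentation uses the Jaccard index, imbalanced classification uses the geometric or harmonic mean of sensitivity and specificity, and text classification uses the F-score. A general training method should accept whichever of these an application calls for.

Adversarial prediction (Asif et al., 2015; Fathony et al., 2018) gives a convex training problem for any metric. Evaluating its objective requires solving a zero-sum game with exponentially many strategies. Wang et al. (2015) approached the game with a double oracle algorithm, and Shi et al. (2017) gave a compact formulation for the F$_1$-score. Fathony and Kolter (2020) then showed that $O(n^2)$ marginal probabilities suffice for a large family of metrics.

That family has a definite boundary. Once the numbers of predicted and actual positives are fixed, the metric must be affine in the number of true positives. The Jaccard index and the two means above all fail this test. Beyond the boundary, the marginals no longer determine the expected metric, and even a best response to a given strategy can be hard to approximate.

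In this paper, we show that the game can still be solved to any fixed accuracy in polynomial time, for every bounded metric. We assume neither continuity nor monotonicity. The main tool is a random permutation of the samples that costs either player very little, yet erases all but $O(\log n/\sqrt\varepsilon)$ bits of information about a labeling. Hence one list of $n^{O(1/\sqrt\varepsilon)}$ random labelings can imitate every permuted strategy. We then prove a matching conditional lower bound. To our knowledge, this is the first polynomial-time approximation scheme for the game with general metrics.

## 2 BACKGROUND

### 2.1 Performance Metrics

We identify a binary labeling of $n\ge2$ samples with its set of positives. For a prediction $A\subseteq[n]$ and labels $B\subseteq[n]$, the confusion matrix is determined by
$$\mathrm{PP}=|A|,\qquad \mathrm{AP}=|B|,\qquad \mathrm{TP}=|A\cap B|.$$
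A *metric* is any function $M(A,B)\in[0,1]$ of these three numbers. It is given as a table of $O(n^3)$ rationals, so conventions for division by zero need no special treatment. Other bounded ranges can be rescaled, and irrational entries can be rounded.

The *degree* of a metric is the least $d$ such that, for each $(\mathrm{PP},\mathrm{AP})$, it agrees with a polynomial of degree at most $d$ in $\mathrm{TP}$. Table 1 lists common metrics that are not of degree one.

**Table 1: Metrics outside the affine family.** TPR and TNR are the true positive and true negative rates.

| NAME | FORMULA |
|---|---|
| Jaccard index | $\mathrm{TP}/(\mathrm{PP}+\mathrm{AP}-\mathrm{TP})$ |
| G-mean | $\sqrt{\mathrm{TPR}\cdot\mathrm{TNR}}$ |
| H-mean | $2\,\mathrm{TPR}\cdot\mathrm{TNR}/(\mathrm{TPR}+\mathrm{TNR})$ |
| Worst-class accuracy | $\min\{\mathrm{TPR},\mathrm{TNR}\}$ |
| Subset accuracy | $\mathbb I[\mathrm{TP}=\mathrm{PP}=\mathrm{AP}]$ |

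### 2.2 Existing Methods

Maximizing an expected metric against a known label distribution is tractable in special cases. These include the F-score (Dembczyński et al., 2011) and broad families of metrics under independent labels (Natarajan et al., 2015). For the Jaccard index and an explicitly listed distribution, the problem is NP-hard but has an approximation scheme (Chierichetti et al., 2010).

For general metrics no such scheme exists unless P = NP. The metric $\mathbb I[\mathrm{PP}=k,\ \mathrm{TP}\ge1]$ gives maximum coverage, which is hard to approximate within an additive constant (Feige, 1998).

Zhang (2026) showed that the Jaccard score matrix has full rank and that exactly calibrated convex surrogates need at least $2^{n-1}$ dimensions. That work also gives approximately consistent surrogates of polynomial dimension. It does not give efficient inference at arbitrarily small error.

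### 2.3 Adversarial Prediction

Adversarial prediction evaluates the predictor against the least favorable label distribution that matches the feature statistics of the training data. Existing solvers for the resulting game rely on special structure. The double oracle method of Wang et al. (2015) needs best responses. The max-min margin method of Nowak-Vila et al. (2020) needs an affine decomposition of the loss with a tractable marginal polytope. Weng et al. (2026) use count-conditioned marginals for a different game concerning macro-F$_1$.

The closest result is that of Fathony and Kolter (2020, Theorems 1, 2 and 4–6). They solve the game exactly, with optional metric constraints, for metrics of the form
$$\sum_j\frac{a_j\mathrm{TP}+b_j\mathrm{TN}+f_j(\mathrm{PP},\mathrm{AP})}{g_j(\mathrm{PP},\mathrm{AP})}.$$
Since $\mathrm{TN}=n-\mathrm{PP}-\mathrm{AP}+\mathrm{TP}$, all of these have degree at most one.

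## 3 APPROACH

We state the game and our main result, and then describe the two parts of the algorithm. All proofs are in Appendix A.

### 3.1 Adversarial Prediction Formulation

Let $Y\subseteq[n]$ be the training labels, with indicator vector $\mathbf y$. Let the columns of $\Psi$ be the features of the samples. A parameter $\theta$ defines potentials $\psi=\Psi^\top\theta$, and we write $\psi(B)=\sum_{i\in B}\psi_i$. When a distribution or a random set appears as an argument of $M$, of $\psi$, or of the cost $c$ defined below, we mean the expectation. The two arguments of $M$ are drawn independently.

For additive features, the dual training problem of Fathony and Kolter (2020) is to maximize
$$\mathcal L(\theta)=\mathrm{Val}(\Psi^\top\theta)+\langle\mathbf y,\Psi^\top\theta\rangle,$$
where
$$\mathrm{Val}(\psi)=\min_{Q}\ \max_{P\in\Gamma}\ \big[M(P,Q)-\psi(Q)\big].\tag{1}$$
Here $P$ and $Q$ are distributions on subsets of $[n]$. The set
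$$\Gamma=\{P:\ M^{(j)}(P,Y)\ge\tau_j\text{ for all }j\}$$
encodes a possibly empty list of constraints on further metrics. We assume that $\Gamma\ne\emptyset$.

An *$\varepsilon$-solution* consists of explicitly listed distributions $\hat P\in\Gamma$ and $\hat Q$, and a number $v$, such that
$$v\le\min_B\big[M(\hat P,B)-\psi(B)\big],\qquad \max_{P\in\Gamma}\big[M(P,\hat Q)-\psi(\hat Q)\big]\le v+\varepsilon .$$
In particular, $v\le\mathrm{Val}(\psi)\le v+\varepsilon$.

### 3.2 Adversarial Prediction for Arbitrary Performance Metrics

All input numbers are rational, and $\ell\ge n$ denotes the input length. Our algorithm may draw uniformly random integers.

**Theorem 1.** *There is a randomized algorithm that takes any metric, any potentials $\psi$, any feasible metric constraints and any $\varepsilon\in(0,1/2]$, and returns an $\varepsilon$-solution of (1) with probability at least $1-2^{-n}$. It runs in time*
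$$n^{O(1/\sqrt\varepsilon)}\,\mathrm{poly}(\ell).$$
*Its running time is also at most $(2+R)^{O(1/\varepsilon^2)}\,\mathrm{poly}(\ell)$, where $R=\sum_i\min\{|\psi_i|,1\}$. All implied constants are absolute.*

By the second bound, the degree of the polynomial does not depend on $\varepsilon$ when $\|\psi\|_1$ is bounded.

To describe the algorithm, let $B^\circ=\{i:\psi_i>0\}$ and $w_i=\min\{|\psi_i|,1\}$. Define the *truncated cost*
$$c(B)=\min\{1,\psi(B^\circ)-\psi(B)\}=\min\{1,w(B\triangle B^\circ)\}.$$
The sets $B^\circ$ and $Y$ divide the samples into at most four *groups*. Permuting samples within groups preserves the metric and the constraints, so only the cost breaks the symmetry.

A natural first attempt is to round the weights and treat samples of equal weight as interchangeable, as in classical grouping schemes (Fernandez de la Vega and Lueker, 1981). For fixed $\varepsilon$ this leaves $O(\log n)$ blocks, each with up to $n+1$ possible counts, so it gives only quasi-polynomial time. We also exchange a random number of samples between adjacent blocks. This blurs the counts so that each block retains only a constant number of bits on average.

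We say that a distribution $\nu$ is *$(K,\delta)$-dominated* by $\mu$ if
$$\sum_F\min\{\nu(F),K\mu(F)\}\ge1-\delta .$$

**Theorem 2.** *Let $1/\eta\ge3$ be an integer and let $\delta=\eta^2$. Let $G\subseteq[n]$ carry weights $w_i\in[0,1]$ of total at most $R$. In time polynomial in $n$, $1/\eta$ and the input length, one can construct and run samplers for a random permutation $\pi$ of $G$ and for distributions $\mu^+,\mu^-$ on subsets of $G$ such that, for every $F\subseteq G$:*

*(a) $\mathbb E\,w(\pi F)\le(1+2\delta)(w(F)+\delta)$;*

*(b) the laws of $\pi F$ and $\pi^{-1}F$ are $(K,\delta)$-dominated by $\mu^+$ and $\mu^-$, respectively.*

*The number $K$ is computed by the construction and satisfies*
$$K\le\min\big\{(n/\delta)^{O(1/\eta)},\ n^{O(1)}(2+R)^{O(1/\delta^2)}\big\}.$$

The proof of (a) uses majorization (Marshall et al., 2011). The proof of (b) uses estimates for sums of Bernoulli variables. Such sums also underlie approximation schemes for anonymous games (Daskalakis and Papadimitriou, 2015).

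### 3.3 Optimization

Apply Theorem 2 independently in each group. From now on, $\pi$ is the combined permutation, $\mu^\pm$ are the product distributions, and $K$ is the largest of the constants for the groups. The algorithm has three steps.

1. Let $L=\lceil2nK^8/\delta^2\rceil$. Draw a list $\mathcal A$ of $L$ independent sets from $\mu^-$ and a list $\mathcal B$ of $L$ independent sets from $\mu^+$.

2. Solve the linear program
$$v^*=\max\big\{v:\ P\in\Gamma,\ \operatorname{supp}P\subseteq\mathcal A,\ M(P,B)+c(B)\ge v\ \ \forall B\in\mathcal B\big\}.\tag{2}$$
Let $P^*$ be an optimal solution. Let $Q^*$ be the optimal adversary strategy on $\mathcal B$ given by the dual program.

3. Draw $\lceil2n/\delta^2\rceil$ independent copies of $\pi$, and let $\tilde\pi$ be uniform on this list. Let $\hat P$ be the law of $\tilde\pi^{-1}A$ for $A\sim P^*$. Let $\hat Q$ be the law of $\tilde\pi B$ for $B\sim Q^*$, with every set of truncated cost $1$ replaced by $B^\circ$.

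**Theorem 3.** *With probability at least $1-2^{-n}$, program (2) is feasible and $\big(\hat P,\hat Q,\ v^*-28\delta-\psi(B^\circ)\big)$ is a $47\delta$-solution of (1).*

Step 1 is an instance of the soft covering principle from information theory (Wyner, 1975; Han and Verdú, 1993). Step 3 uses the sampling argument of Althöfer (1994) and Lipton and Young (1994). No step computes a best response over all labelings. The metric constraints hold exactly because the permutations preserve the number of predicted positives in each group.

### 3.4 Integration into Differentiable Learning

The marginals of $\hat Q$ supply the signal needed for gradient-based training.

**Theorem 4.** *Let $\hat Q$ belong to an $\varepsilon$-solution at $\psi=\Psi^\top\theta$, and let $q_i=\Pr_{B\sim\hat Q}[i\in B]$. Then, for all $\theta'$,*
$$\mathcal L(\theta')\le\mathcal L(\theta)+\langle\Psi(\mathbf y-\mathbf q),\theta'-\theta\rangle+\varepsilon .$$

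Thus $\Psi(\mathbf y-\mathbf q)$ is an $\varepsilon$-supergradient of the concave objective. This is the approximate form of the gradient formula of Fathony and Kolter (2020, Theorem 3).

### 3.5 Optimality of the Runtime

We use the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that there are constants $a,\gamma_0>0$ with the following property. For 3-CNF formulas with $m$ variables and $O(m)$ clauses, no bounded-error algorithm running in time $O(2^{am})$ distinguishes satisfiable formulas from those in which every assignment violates a $\gamma_0$ fraction of the clauses.

**Theorem 5.** *The following hold even without metric constraints, and even when all input numbers have $O(\log n)$ bits.*

*(a) Under Gap-ETH there are $c_0,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, no bounded-error algorithm approximates $\mathrm{Val}(\psi)$ within $\varepsilon$ in time $O(n^{c_0/\sqrt\varepsilon})$.*

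*(b) Approximating $\mathrm{Val}(\psi)$ within $1/n$ is NP-hard for metrics of degree at most two.*

Part (a) matches the exponent of Theorem 1 up to a constant factor. Part (b) shows that, unless P = NP, exact polynomial-time solvability does not extend from degree one to degree two.

## 4 CONCLUSION

We extended polynomial-time adversarial prediction, at any fixed accuracy, from affine metrics to all bounded metrics of the binary confusion matrix. Under Gap-ETH, the complexity of the inner game is $n^{\Theta(1/\sqrt\varepsilon)}$.

The results are theoretical, and we have not optimized the constants. For affine metrics, the exact AP-Perf program remains preferable. We make no claim of Fisher consistency with $n$ additive potentials, which Zhang's (2026) bound excludes for the Jaccard index when $n\ge3$. The hard metrics of Theorem 5 are built for the reduction, so particular metrics in Table 1 may admit faster algorithms. That question and the multiclass case remain open.

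## A Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. Auxiliary notation is local to each proof.

### A.1 Proof of Theorem 1

If $\varepsilon<n^{-2}$, solve the full linear program for (1). This takes time $2^{O(n)}\mathrm{poly}(\ell)\le2^{O(1/\sqrt\varepsilon)}\mathrm{poly}(\ell)$, which meets both bounds.

Otherwise take $1/\eta=\lceil\sqrt{47/\varepsilon}\,\rceil$ and apply Theorem 3. The running time is polynomial in $K$, $1/\delta$ and $\ell$. Since $1/\delta=O(n^2)$, the two bounds on $K$ in Theorem 2 give the two claims. ∎

### A.2 Proof of Theorem 2

Domination means that some measure of mass at least $1-\delta$ lies below both $\nu$ and $K\mu$. It is therefore preserved when we mix laws dominated by the same $\mu$, and when we apply the same random map to $\nu$ and $\mu$. Under products, the constants $K$ multiply and the errors add.

**The sweep.** Partition $G$ into blocks of sizes $N_1,\dots,N_m$. For $1\le s<m$, fix an integer $X_s\ge0$ with $4X_s\le\min\{N_s,N_{s+1}\}$. The *sweep* is the following random permutation $\rho$.

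- Shuffle each block uniformly.
- For $s=1,\dots,m-1$, perform *step $s$*. Draw $x$ uniformly from $\{X_s,\dots,2X_s\}$. Choose uniform $x$-subsets of positions in blocks $s$ and $s+1$, and exchange their contents along a uniform matching.
- Shuffle each block uniformly again.

Each exchange is an involution. Hence $\rho^{-1}$ is distributed as the sweep with the order of the blocks reversed. Put
$$\lambda_s=\frac{N_s+N_{s+1}}{X_s+1}\ge1,\qquad\Lambda=\prod_{s<m}\lambda_s .$$

We first study a single step.

**Lemma 1.** *Suppose that two blocks, each of size at least $4X$, have fractions $\alpha$ and $\alpha'$ of marked items. Let $Z$ be the net number of marks gained by the first block in one step with parameter $X$. Put*
$$\Delta=\alpha'-\alpha,\qquad V=\alpha(1-\alpha)+\alpha'(1-\alpha'),\qquad g=1+\sqrt{XV}+X|\Delta|.$$
*Then $\mathbb E|Z|\le2g$ and $\max_z\Pr[Z=z]\le C/g$.*

*Proof.* The case $X=0$ is trivial, so let $X\ge1$. We use two classical facts (see also Pitman, 1997).

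- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).
- Such a sum is unimodal, and its modes lie within distance one of its mean (Darroch, 1964).

Given $x$, the variable $Z+x$ is a sum of two independent hypergeometric variables, so both facts apply. The conditional mean of $Z$ is $x\Delta$. Its conditional variance $\sigma^2$ lies in $[XV/2,\,2XV]$, because $x$ is at most half of each block. This gives $\mathbb E|Z|\le2g$.

Let $h=1+\sqrt{XV}$. The conditional characteristic function has modulus at most $\exp(-\sigma^2(1-\cos t))$. Fourier inversion gives $\Pr[Z=z\mid x]\le C/h$.

Now suppose that $d=|z-x\Delta|\ge2h$. At least $d/2$ integers lie between $z$ and $(z+x\Delta)/2$, endpoints included. Each is at distance at least $d/2\ge1$ from the mean, so each is at least as likely as $z$. Chebyshev's inequality gives $\Pr[Z=z\mid x]\le8\sigma^2/d^3\le8h/d^2$. Combining the two estimates,
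$$\Pr[Z=z\mid x]\le\frac{Ch}{h^2+(z-x\Delta)^2}.$$

If $\Delta\ne0$, the sum of the right side over all integers $x$ is at most its maximum plus its integral, which is at most $C/|\Delta|$. Averaging over the $X+1$ values of $x$, we obtain $\Pr[Z=z]\le C/\max\{h,X|\Delta|\}\le 2C/g$. ∎

**Lemma 2.** *There is a polynomial-time samplable distribution $\mu$, depending only on the ordered blocks, such that for every $F\subseteq G$ the law of $\rho F$ is $\big((2^mn\Lambda/\delta)^C,\delta\big)$-dominated by $\mu$.*

*Proof.* To sample from $\mu$, draw $o_1$ uniformly from $\{0,\dots,N_1\}$ and set $e_0=0$. Then, for $s=1,\dots,m-1$:

- set $e_s=e_{s-1}+j$, where $j\in\mathbb Z$ has probability $2^{-|j|}/3$;
- draw $o_{s+1}$ uniformly among the integers within distance $2^{e_s}$ of $N_{s+1}o_s/N_s$.

If $e_s\notin[0,\lceil\log_2n\rceil]$ or $o_{s+1}\notin[0,N_{s+1}]$, stop and return $\emptyset$. Otherwise return a uniform set with block counts $o_1,\dots,o_m$.

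The set $\rho F$ is also uniform given its block counts, so it suffices to compare the laws of the counts. The case $m=1$ is immediate. Let $m\ge2$.

*The law of the counts.* Mark the items of $F$, and let $k_s$ be the initial number of marks in block $s$. Let $Z_s$ be the gain of block $s$ in step $s$, with $Z_0=Z_m=0$. The final counts are
$$o_s=k_s-Z_{s-1}+Z_s .$$
For fixed $F$, the vectors $o$ and $Z$ determine each other.

Let $\Delta_s$ and $g_s$ be the quantities of Lemma 1 at step $s$. They are determined by $Z_{s-1}$, and
$$\Delta_s=\frac{k_{s+1}}{N_{s+1}}-\frac{k_s-Z_{s-1}}{N_s},\qquad 1\le g_s\le n,\qquad (N_s+N_{s+1})|\Delta_s|\le\lambda_sg_s .\tag{3}$$
The last inequality holds because $g_s\ge(X_s+1)|\Delta_s|$. By Lemma 1, each attainable count vector has probability
$$\nu(o)\le\prod_{s<m}C/g_s .\tag{4}$$

*A typical event.* For $s<m$ define
$$T_s=\max\left\{1,\ \frac{|Z_s|}{g_s},\ \frac{g_s}{\max\{1,N_{s+1}|\Delta_{s+1}|\}}\right\},$$
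where the last term is omitted if $s=m-1$. Condition on the steps before $s$, and let $r\ge1$. The middle term exceeds $r$ with probability at most $2/r$.

By (3), $N_{s+1}\Delta_{s+1}$ equals $Z_s$ plus a constant. So the last term can exceed $r$ only if $g_s/r>1$ and $Z_s$ lies in a fixed set of at most $3g_s/r$ integers. By Lemma 1, this has probability at most $C/r$.

It follows that $\sqrt{T_s}$ has conditional expectation at most $C$. For $T=\prod_{s<m}T_s$ we get $\mathbb E\sqrt T\le C^m$. Thus, with probability at least $1-\delta$,
$$T\le C^{2m}/\delta^2.\tag{5}$$
Fix a count vector for which (5) holds.

*The scales $g_s$ vary slowly.* For a positive sequence $z$, write
$$\operatorname{osc}(z)=\prod_s\max\{z_s/z_{s+1},\,z_{s+1}/z_s\}.$$
This is the product of the total increase $\prod_s\max\{1,z_{s+1}/z_s\}$ and the total decrease $\prod_s\max\{1,z_s/z_{s+1}\}$. The quotient of these two telescopes. So if all $z_s$ lie in $[1,n]$, then $\operatorname{osc}(z)$ is at most $n$ times the square of either one.

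By (3) and the definition of $T_s$, we have $g_s\le T_s\lambda_{s+1}g_{s+1}$ for $s\le m-2$. Therefore
$$\operatorname{osc}(g)\le n(\Lambda T)^2.\tag{6}$$

*Comparison with $\mu$.* Direct substitution gives
$$r_s:=o_{s+1}-\frac{N_{s+1}}{N_s}o_s=N_{s+1}\Delta_s-\Big(1+\frac{N_{s+1}}{N_s}\Big)Z_s+Z_{s+1}.$$
Since $X_s+1\le N_s$, we have $1+N_{s+1}/N_s\le\lambda_s$. With the conventions $T_m=1$ and $g_m=g_{m-1}$, it follows that
$$|r_s|\le3\lambda_sT_sT_{s+1}\max\{g_s,g_{s+1}\}.$$

Let $e_s$ be the least integer with $2^{e_s}\ge\max\{g_s,|r_s|\}$. It lies in the permitted range, because $|r_s|\le n$. Every factor of $J=\prod_{s<m}2^{e_s}/g_s$ is at least one, and
$$J\le6^m\Lambda T^2\operatorname{osc}(g),\qquad 2^{\sum_s|e_s-e_{s-1}|}\le2nJ^2\operatorname{osc}(g).$$
Counting only this choice of exponents in the sampler for $\mu$ gives
$$\mu(o)\ge\frac1{n+1}\cdot\frac{3^{-m}}{2nJ^2\operatorname{osc}(g)}\cdot\prod_{s<m}\frac1{3\cdot2^{e_s}} .$$
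By (4), $\nu(o)/\mu(o)\le C^mn^2J^3\operatorname{osc}(g)$. By (5) and (6), this is at most $(2^mn\Lambda/\delta)^C$. ∎

It remains to choose blocks and parameters for which $\Lambda$ is small and the weights are nearly preserved.

**Choice of the blocks.** Let $w'_i=\max\{w_i,\omega\}$, with $\omega$ chosen so that $\sum_i(w'_i-w_i)=\delta$. Then $\delta/n\le w'_i\le2$. Number the items of $G$ in nondecreasing order of $w'$.

Form the blocks from left to right. Let $S_s$ be the total $w'$-weight of the blocks before block $s$. Block $s$ is the longest initial run of the remaining items that satisfies
$$(\text{number of items})\times(\text{largest weight}-\text{smallest weight})\le\delta S_s.\tag{7}$$
A single item always qualifies. Since $S_1=0$, the first block consists of all items of weight $\omega$, and so $S_2\ge\delta$.

Let $f_s$ and $\bar w_s$ be the smallest and the average weight in block $s$. For $z\ge1$, put $\varphi(z)=1+(z-1)/\eta$. Then
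$$z\le\varphi(z)\le\min\{z^{1/\eta},z/\eta\},\qquad z-1\le\eta\varphi(z).\tag{8}$$
Define $a_s$ for $2\le s\le m$, and $b_s,d_s$ for $2\le s<m$, by
$$a_s=\varphi(S_{s+1}/S_s),\qquad b_s=\varphi(\bar w_{s+1}/\bar w_s),\qquad d_s=\varphi(f_{s+1}/f_s).$$
Let $\Xi$ be the product of all these numbers. Finally, set
$$X_1=0,\qquad X_s=\left\lfloor\frac{\min\{N_s,N_{s+1}\}}{4a_sb_s}\right\rfloor\quad(2\le s<m).$$

**The bound on $K$.** For $2\le s<m$, maximality in (7) gives
$$2N_s(f_{s+1}-f_s)>\eta^2S_s .$$
Every block also satisfies $N_sf_s\le S_{s+1}-S_s$. Using this for block $s$ gives
$$(S_{s+1}/S_s-1)(f_{s+1}/f_s-1)>\eta^2/2,\tag{9}$$
and using it for block $s+1$ gives
$$\frac{N_{s+1}}{N_s}\le\frac{S_{s+2}-S_{s+1}}{f_{s+1}}\cdot\frac{2(f_{s+1}-f_s)}{\eta^2S_s}\le2a_sa_{s+1}d_s.\tag{10}$$

Inequality (9) says that $(a_s-1)(d_s-1)>1/2$. Hence $a_sd_s>2$, and so $2^m\le4\Xi$.

By (10), the total increase of the sequence $(N_s)$ is at most $n2^m\Xi^2$. Hence $\operatorname{osc}(N)\le(n\Xi)^C$. Moreover $\lambda_1\le n$, and for $s\ge2$,
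$$\lambda_s\le8a_sb_s\max\{N_s/N_{s+1},N_{s+1}/N_s\}.$$
Thus $\Lambda\le(n\Xi)^C$. Lemma 2 now applies to both $\rho$ and $\rho^{-1}$, with $K=(n\Xi/\delta)^C$.

The three sequences of ratios in $\Xi$ telescope, and each has product at most $2n/\delta$. By (8),
$$\Xi\le(2n/\delta)^{3/\eta}\qquad\text{and}\qquad\Xi\le\eta^{-3m}(2n/\delta)^3 .$$
The first inequality gives the first bound on $K$.

For the second bound, let $m_1$ count the indices $2\le s<m$ with $f_{s+1}/f_s\ge1/\eta$. Then $\eta^{-m_1}\le2n/\delta$. At each remaining index, (9) gives $S_{s+1}/S_s>1+\eta^3/2$. Since $S_2\ge\delta$ and $S_{m+1}\le R+1$, there are $O(\eta^{-3}\log((R+1)/\delta))$ such indices. Using $\log^2(1/\eta)=O(1/\eta)$, we obtain $\Xi\le n^{O(1)}(2+R)^{O(\eta^{-4})}$, as required.

**The sweep nearly preserves prefix weights.** Let $\bar w_s+\zeta_s$ be the expected $w'$-weight of the final position of an item that lies in block $s$ just before step $s$. Set $\zeta_m=0$. Such an item moves to block $s+1$ with probability $p_s\le2X_s/N_s$, so
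$$\zeta_s=p_s(\bar w_{s+1}-\bar w_s+\zeta_{s+1}).$$
In particular $\zeta_1=0$.

For $s\ge2$ we show by backward induction that $\zeta_s\le\eta\bar w_s/a_s$. The induction hypothesis gives $\zeta_{s+1}\le\eta\bar w_{s+1}$, so by (8) the bracket is at most $2\eta b_s\bar w_s$. Since $p_s\le1/(2a_sb_s)$, the claim follows. Using (8) again,
$$N_s\zeta_s\le\eta(S_{s+1}-S_s)/a_s\le\delta S_s\qquad(s\ge2).\tag{11}$$

Let $u_i=\mathbb E\,w'_{\rho(i)}$. This vector is constant on blocks, and it can be computed from the transition probabilities between blocks.

Just before step $s$, the items that started in blocks $1,\dots,s$ still occupy exactly those blocks. Those then lying in blocks $1,\dots,s-1$ never change block again. So the sum of $u$ over the first $s$ blocks is $S_{s+1}+N_s\zeta_s$.

Compare the prefix sums of $u$ with those of the block-averaged weights. Their difference is linear within block $s$, and by (11) it is at most $\delta S_s$ at both ends. By (7), replacing the block averages by $w'$ changes a prefix sum ending in block $s$ by at most $\delta S_s$. Therefore
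$$\sum_{j\le i}u_j\le(1+2\delta)\sum_{j\le i}w'_j\qquad\text{for all }i.\tag{12}$$

**From prefixes to items.** We claim that some random permutation $\sigma$ satisfies $\mathbb E\,u_{\sigma(i)}\le(1+2\delta)w'_i$ for all $i$. This is a standard consequence of weak majorization, and we include the argument.

If the claim fails, a separating hyperplane gives $z\ge0$ with
$$(1+2\delta)\langle z,w'\rangle<\min_\sigma\sum_iz_iu_{\sigma(i)}.$$
Let $z^\downarrow$ be the nonincreasing rearrangement of $z$. Summation by parts in (12), followed by the rearrangement inequality, gives
$$\min_\sigma\sum_iz_iu_{\sigma(i)}\le\langle z^\downarrow,u\rangle\le(1+2\delta)\langle z^\downarrow,w'\rangle\le(1+2\delta)\langle z,w'\rangle,$$
a contradiction. To construct $\sigma$, find a suitable doubly stochastic matrix by linear programming and compute its Birkhoff decomposition.

Let $\pi=\rho\circ\sigma$, with $\rho$ and $\sigma$ independent. Then $\mathbb E\,w'_{\pi(i)}\le(1+2\delta)w'_i$. Since $w\le w'$ and $w'(F)\le w(F)+\delta$, part (a) follows.

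The law of $\pi F$ is a mixture of laws of sets $\rho F'$. So it is dominated by the distribution that Lemma 2 gives for $\rho$, which we take as $\mu^+$. Also $\pi^{-1}F=\sigma^{-1}(\rho^{-1}F)$. So we may take $\mu^-$ to be the image under $\sigma^{-1}$ of the distribution that Lemma 2 gives for $\rho^{-1}$. This proves (b). ∎

### A.3 Proof of Theorem 3

Since $\pi$ preserves the groups, $(\pi B)\triangle B^\circ=\pi(B\triangle B^\circ)$. If $c(B)<1$, summing Theorem 2(a) over the groups gives $c(\pi B)\le(1+2\delta)(c(B)+4\delta)$. As $\delta\le1/9$,
$$c(\pi B)\le c(B)+7\delta .\tag{13}$$
This also holds trivially when $c(B)=1$.

**The lists imitate every permuted set.** The law $\nu_B$ of $\pi B$ is $(K^4,4\delta)$-dominated by $\mu^+$. On the support of $\mu^+$, define $W_B=\min\{\nu_B/\mu^+,K^4\}$. For every function $f$ with values in $[0,1]$,
$$\big|\mathbb E_{\mu^+}[W_Bf]-\mathbb E_{\nu_B}f\big|\le4\delta .$$
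By Hoeffding's inequality, the average of $W_Bf$ over $\mathcal B$ is within $\delta$ of its expectation, except with probability $2e^{-4n}$.

We require this event for all $B$ and all $f\in\{1,c\}\cup\{M(A,\cdot):A\subseteq[n]\}$. We require the analogous events for $\mathcal A$, with $\pi^{-1}$ and the functions $1$ and $M(\cdot,B)$. Finally, we require that for all $A,B$,
$$|M(A,\tilde\pi B)-M(A,\pi B)|\le\delta,\qquad|c(\tilde\pi B)-c(\pi B)|\le\delta .$$
There are at most $5\cdot4^n$ events, and each fails with probability at most $2e^{-4n}$. So all of them hold with probability at least $1-2^{-n}$. Assume that they do.

The weights $W_B/L$ on $\mathcal B$ have total within $5\delta<1$ of one. Normalizing them changes each weighted sum of a $[0,1]$-valued function by at most $5\delta$. We obtain a distribution $Q_B$ on $\mathcal B$ with
$$|M(A,Q_B)-M(A,\pi B)|\le10\delta\ \ \text{for all }A,\qquad|c(Q_B)-c(\pi B)|\le10\delta .$$
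In the same way, each $A$ has a distribution $P_A$ on $\mathcal A$ with
$$|M(P_A,B)-M(\pi^{-1}A,B)|\le10\delta\ \ \text{for all }B.$$
These distributions are used only in the analysis.

**Feasibility.** The distribution $P_A$ is supported on possible values of $\pi^{-1}A$. All of these have the same confusion matrix against $Y$ as $A$ has. So if $P\in\Gamma$, then $P'=\sum_AP(A)P_A$ lies in $\Gamma$. Hence (2) is feasible. For the same reason, $\hat P\in\Gamma$.

**The predictor.** We use the identity $M(\tau^{-1}A,B)=M(A,\tau B)$, valid for every permutation $\tau$. By (13), every $B$ satisfies
$$\begin{aligned}M(\hat P,B)+c(B)&\ge M(P^*,\pi B)+c(\pi B)-8\delta\\&\ge M(P^*,Q_B)+c(Q_B)-28\delta\ \ge\ v^*-28\delta .\end{aligned}$$
Since $-\psi(B)\ge c(B)-\psi(B^\circ)$, this is the required lower bound.

**The adversary.** Every $P\in\Gamma$ satisfies
$$\begin{aligned}M(P,\tilde\pi Q^*)+c(\tilde\pi Q^*)&\le M(\pi^{-1}P,Q^*)+c(Q^*)+9\delta\\&\le M(P',Q^*)+c(Q^*)+19\delta\ \le\ v^*+19\delta .\end{aligned}$$
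Replacing a set of truncated cost $1$ by $B^\circ$ cannot increase $M+c$, because $M\in[0,1]$. After this replacement, every set in the support satisfies $-\psi(B)=c(B)-\psi(B^\circ)$. This gives the required upper bound. ∎

### A.4 Proof of Theorem 4

Let $\psi'=\Psi^\top\theta'$. Using $\hat Q$ in the game with potentials $\psi'$ gives
$$\mathrm{Val}(\psi')\le\max_{P\in\Gamma}M(P,\hat Q)-\langle\psi',\mathbf q\rangle\le\mathrm{Val}(\psi)+\varepsilon-\langle\psi'-\psi,\mathbf q\rangle .$$
Add $\langle\mathbf y,\psi'\rangle$ to both sides. ∎

### A.5 Proof of Theorem 5

**The source problem.** We reduce from positive one-in-three satisfiability (Schaefer, 1978). An instance has $m$ variables and $p$ clauses. Each clause is a triple of distinct variables and is satisfied when exactly one of them is true. Each variable occurs in at least one and at most $D$ clauses. We must distinguish satisfiable instances from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

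We recall the standard reduction from 3-CNF formulas.

- Replace $x\vee y\vee z$ by the triples $(\bar x,a,b)$, $(b,y,c)$, $(c,d,\bar z)$, with fresh variables $a,b,c,d$.
- Represent each negation by a new variable $\bar x$ and the triples $(x,\bar x,f)$, $(f,g,h)$, $(f,h,i)$, $(g,h,i)$, with fresh $f,g,h,i$. The last three triples force $f=0$.

So the problem is NP-hard with $D=p$ and $\gamma=1/p$.

A 3-CNF formula can first be made to have boundedly many occurrences per variable, with linear growth in size, preserving satisfiability and a constant gap (Papadimitriou and Yannakakis, 1991). Each violated triple then affects only $O(1)$ clauses. Under Gap-ETH, the problem therefore needs time $2^{\Omega(m)}$ for some absolute constants $D$ and $\gamma$.

For $z\in\mathbb R^m$, let $\bar z_e$ be its average over clause $e$. Since $m\le3p$, every $z\ge0$ satisfies
$$\operatorname{avg}_e\bar z_e\le D\operatorname{avg}_uz_u.\tag{14}$$

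**The samples.** Let $1/\eta\ge2$ be an integer, and put
$$\gamma'=\frac{\gamma}{144D},\quad\kappa=\frac{\eta^2}{1600D},\quad\xi=\frac{\kappa\gamma'}4,\quad H=\lceil(1+2\eta)^m\rceil,\quad N=\left\lceil\frac{DmH}{\xi}\right\rceil^2 .$$
Variable $u$ receives a block of $N_u$ samples, where $N_1=N$ and $N_{u+1}=\lceil(1+\eta)N_u\rceil$. Thus $N\le N_u\le HN$. Each sample of block $u$ has weight $N_u/(8N^2)$.

Let $n_0=\sum_uN_u$, and add $n_0+2m+1$ padding samples of weight $1$. Set $\psi=-w$, so that the payoff is $M(A,B)+w(B)$.

**The metric.** The size of $B$ names a variable or a clause. Variable $u$ is named by $l_u=\lceil N^2/N_u\rceil$, and clause $e\in\{1,\dots,p\}$ is named by $3e$. These sizes are distinct, because
$$N^2/N_u-N^2/N_{u+1}\ge\eta N/H\ge1,\qquad 3p\le Dm<N/H\le l_u\le N .$$

Label the variables by distinct vectors of $\mathbb F_2^{\lceil\log_2m\rceil}$. For each vector $z$ of this space, let $\chi^z_u\in\{0,1\}$ be the inner product of $z$ with the label of $u$. There are at most $2m$ vectors $z$. By orthogonality of characters,
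$$\operatorname{avg}_z\langle\chi^z,d\rangle^2=\tfrac14\|d\|_2^2\qquad\text{whenever }\textstyle\sum_ud_u=0.\tag{15}$$
Assign distinct sizes $k_z\in\{n_0+1,\dots,n_0+2m\}$, and let $k_*=n_0+2m+1$. With $r=\mathrm{TP}/\mathrm{AP}$, define $M$ by the following table.

| | $\mathrm{AP}=l_u$ | $\mathrm{AP}=3e$ |
|---|---|---|
| $\mathrm{PP}=mN$ | $\min\{1,\ \frac14+\frac{N_u}{8N}r\}$ | $\frac12$ |
| $\mathrm{PP}=k_z$ | $\frac38-\frac14\lvert r-\chi^z_u\rvert$ | $\frac12+\frac1{4D}(r-\bar\chi^z_e)^2$ |
| $\mathrm{PP}=k_*$ | $\frac38+\gamma'-r(1-r)$ | $\frac12+\gamma'-(r-\frac13)^2$ |
| other $\mathrm{PP}$ | $0$ | $0$ |

For all other values of $\mathrm{AP}$, set $M=1$. All entries lie in $[0,1]$. The first two rows penalize an adversary that strays from the blocks it names. The third row evaluates an assignment.

**If every assignment violates a $\gamma$ fraction, then $\mathrm{Val}\le\frac12+\xi$.** With probability $1/2$, the adversary picks a uniform variable $u$ and a uniform $l_u$-subset of its block. Otherwise it picks a uniform clause $e$ and a uniform $e$-subset of each of its three blocks.

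The weight is at most $\frac18+\xi$ in the first case and at most $\xi$ in the second. So it suffices to show that every $A$ has expected metric at most $\frac7{16}$. Let $\alpha_u$ be the fraction of block $u$ that lies in $A$.

*Case $|A|=mN$.* The variable entries average at most $\frac14+\sum_u\alpha_uN_u/(8mN)\le\frac38$, and the clause entries equal $\frac12$.

*Case $|A|=k_z$.* Put $t_u=|\alpha_u-\chi^z_u|$. Variable $u$ gives $\frac38-t_u/4$ in expectation. Clause $e$ gives at most $\frac12+\bar t_e/(4D)$, since $(r-\bar\chi^z_e)^2\le|r-\bar\chi^z_e|$. Now apply (14).

*Case $|A|=k_*$.* For variable $u$, the hypergeometric variance bound gives $\mathbb E\,r(1-r)\ge\alpha_u(1-\alpha_u)/2$. For clause $e$, Jensen's inequality gives $\mathbb E(r-\frac13)^2\ge(\bar\alpha_e-\frac13)^2$. So the expected metric is at most $\frac7{16}+\gamma'-\Phi/2$, where
$$\Phi=\tfrac12\operatorname{avg}_u\alpha_u(1-\alpha_u)+\operatorname{avg}_e(\bar\alpha_e-\tfrac13)^2 .$$
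Round $\alpha$ to a nearest Boolean vector $x$, so that $|x_u-\alpha_u|\le2\alpha_u(1-\alpha_u)$. The function $(r-\frac13)^2$ is $2$-Lipschitz on $[0,1]$. Hence (14) gives
$$\frac\gamma9\le\operatorname{avg}_e(\bar x_e-\tfrac13)^2\le\operatorname{avg}_e(\bar\alpha_e-\tfrac13)^2+4D\operatorname{avg}_u\alpha_u(1-\alpha_u)\le8D\Phi .$$
Thus $\Phi/2\ge\gamma'$, as needed. All other sizes of $A$ give metric zero.

**If the instance is satisfiable, then $\mathrm{Val}\ge\frac12+3\xi$.** Let $x$ be a satisfying assignment. The predictor mixes three actions.

1. With probability $1-(48D+1)\kappa\ge\frac12$, it picks a uniform $N$-subset of every variable block.
2. With probability $48D\kappa$, it picks a uniform $z$, takes the blocks with $\chi^z_u=1$, and pads to size $k_z$.
3. With probability $\kappa$, it takes the blocks with $x_u=1$ and pads to size $k_*$.

Fix any $B$. If $B$ contains a padding sample, or if its size names no variable or clause, then the payoff is at least $1$. Otherwise let $b_j$ be the fraction of $B$ that lies in block $j$.

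*Case $|B|=l_u$.* Put $\beta=1-b_u$. Then
$$w(B)\ge\frac18\sum_jb_j\frac{N_j}{N_u}\ge\frac{1-\beta}8 .$$

Under action 1, let $U=N_ur/(8N)$, so that $\mathbb EU=\frac18\sum_jb_jN_u/N_j$. The count $\mathrm{TP}$ is a sum of independent hypergeometric variables, and its variance is at most its mean. Since $N_u/(8Nl_u)\le H^2/N\le\xi^2$, we get $\operatorname{Var}U\le\xi^2\,\mathbb EU$.

The variable $U'=U\min\{1,3/(4\mathbb EU)\}$ satisfies $U'\le U$. It has mean $\min\{\frac34,\mathbb EU\}$ and variance at most $\xi^2$. Hence
$$\mathbb E\min\{\tfrac34,U\}\ge\mathbb EU'-\mathbb E|U'-\mathbb EU'|\ge\min\{\tfrac34,\mathbb EU\}-\xi .$$
For $j\ne u$ we have $N_u/N_j+N_j/N_u\ge2+\eta^2/2$. So the payoff of action 1 is at least
$$\min\Big\{1,\ \frac14+\frac18\sum_jb_j\Big(\frac{N_u}{N_j}+\frac{N_j}{N_u}\Big)\Big\}-\xi\ \ge\ \frac12+\frac{\eta^2\beta}{16}-\xi .$$

Under action 2 we have $|r-\chi^z_u|\le\beta$, so the payoff is at least $\frac12-\beta$. Under action 3 we have $r(1-r)\le\beta$, so the payoff is at least $\frac12+\gamma'-2\beta$. The mixture therefore earns at least
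$$\tfrac12+\kappa\gamma'-\xi+\beta\big(\eta^2/32-48D\kappa-2\kappa\big)\ge\tfrac12+3\xi .$$

*Case $|B|=3e$.* Put $d=b-\frac13\mathbf 1_e$, where $\mathbf 1_e$ indicates the three variables of the clause. The coordinates of $d$ sum to zero.

Action 1 earns at least $\frac12$. Under action 2 we have $r-\bar\chi^z_e=\langle\chi^z,d\rangle$, so by (15) it earns at least $\frac12+\|d\|_2^2/(16D)$.

Under action 3 we have $r-\frac13=\langle x,d\rangle$. At most three coordinates of $d$ are negative, so
$$|\langle x,d\rangle|\le\sum_j\max\{0,-d_j\}\le\sqrt3\,\|d\|_2 .$$
Action 3 thus earns at least $\frac12+\gamma'-3\|d\|_2^2$. The terms in $\|d\|_2^2$ cancel in the mixture, which earns at least $\frac12+\kappa\gamma'\ge\frac12+3\xi$.

**Conclusion.** Approximating the value with error less than $\xi$ decides the instance. The game is constructed in time $n^{O(1)}$, and its numbers have $O(\log n)$ bits.

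For (a), $D$ and $\gamma$ are absolute constants, so $\xi=\Theta(\eta^2)$. Given a small fixed $\varepsilon$, choose $\eta=\Theta(\sqrt\varepsilon)$ with $\xi>\varepsilon$. Then
$$n=O(mHN)=O(m^3\eta^{-4}e^{6\eta m}).$$
An algorithm with running time $O(n^{c_0/\sqrt\varepsilon})$ would decide the instance in time
$$\mathrm{poly}(m)\cdot\exp\big(C(\sqrt{\varepsilon_0}+c_0)m\big).$$
For sufficiently small $c_0$ and $\varepsilon_0$, this contradicts Gap-ETH.

For (b), take $D=p$, $\gamma=1/p$ and $\eta=1/(2m)$. Then $H\le3$, so $n$ is polynomial in $m$ and $p$, and the minimum in the first row of the table is never attained at $1$. The expression $|r-\chi^z_u|$ equals either $r$ or $1-r$. Hence the metric has degree at most two. Finally, $n\ge N>1/\xi$, so an approximation within $1/n$ decides the instance. ∎
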